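# BOUNDED DELETE-ONE SENSITIVITY GIVES A BOUNDED RANDOM MEMORY THAT SURVIVES ANY FIXED DISTRACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small set of facts can reproduce a reader's answer and then lose it when more facts from the same pool are added. We show that this can be prevented under one condition on delete-one effects: in every context, at most $s$ facts change the answer when deleted alone. The reader is deterministic but need not be monotone. We prove that there is a distribution on sets of at most $s$ facts such that the union of $(2s)^{O(s)}\log(2/\eta)$ independent draws gives the full-context answer with probability at least $1-\eta$, whatever fixed part of the pool is added. The bound depends on neither the size of the pool nor the number of added facts. Conversely, bounded memories of this kind in every context force $s$ to be bounded. Both randomness and set-valued draws are necessary. For each fixed $s\ge3$, on $n$ facts a deterministic memory can need $\Omega(\log n)$ of them, and independent item-wise sampling can need $\Omega(\sqrt{\log n})$. The result is an existence theorem, and polynomial dependence on $s$ remains open.

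## 1 INTRODUCTION

An agent's memory is rarely read alone. Retrieved passages and recent observations enter the context with it, and a language model can answer worse when it is shown more. A useful memory must keep the answer in place when other facts arrive.

Anonymous (2026) shows that add-one and delete-one effects, measured at the empty and full contexts, do not identify the best set to keep. That paper's theory of sufficient memories then assumes *monotone sufficiency*: once a set supports the right decision, so do its supersets. The paper notes that its readers violate this assumption. Its guarantee for such readers requires the worst-case effects of all dropped facts to have a small sum, which fails when many facts are each decisive somewhere.

This leaves a basic question. If a non-monotone reader's answer never hinges on more than a few facts at a time, can a few facts secure that answer? The decisive facts may differ in every context, and a fact added to neutralize one distractor may activate another. We answer the question and determine what form such a memory must take.

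**Sparse delete-one effects give a memory of bounded size.** If no context has more than $s$ pivotal facts, a random memory whose size depends only on $s$ and the failure probability survives any fixed set of distractors (Theorem 1). The distractors may be almost the whole pool. They must be chosen without seeing the draw.

**The condition is exact.** If every context has such a memory of bounded size, the number of pivotal facts is bounded (Proposition 1). If the reader also has bounded VC dimension, in a sense defined below, the memory can be made deterministic (Corollary 1).

**Deployment cannot in general be item-wise.** The memory is sampled in units of at most $s$ facts. Independent units of at most $s-2$ facts do not give a bounded memory, whatever their distributions (Theorem 2). In particular, neither a top-$B$ ranking nor independent keep-probabilities do.

## 2 PROBLEM AND DEFINITIONS

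Let $F$ be a pool of $n$ facts. A *context* is a subset of $F$. A *reader* is any function $f$ from contexts to answers. The answer may be a string, an action, or the indicator that a decision value exceeds a threshold.

**Definition 1 (Pivot number).** A fact $i\in S$ is *pivotal* in $S$ if $f(S\setminus\{i\})\ne f(S)$. The *pivot number* of $f$ is the largest number of pivotal facts in any context.

This places no limit on how many facts change the answer when added.

**Definition 2 (Surviving distractors).** A random set $M\subseteq S$ has *failure probability* at most $\eta$ for the context $S$ if
$$\Pr[f(M\cup T)\neq f(S)]\le\eta\qquad\text{for every fixed }T\subseteq S.$$
A fixed set with failure probability zero is a *robust memory* for $S$.

Given a distribution $\mu$ on sets, called *units*, write $M_k$ for the union of $k$ independent draws from $\mu$. Throughout, $s\ge1$ is an integer and the constants in $O(\cdot)$ are absolute.

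## 3 FEW PIVOTAL FACTS GIVE A BOUNDED MEMORY

When the pivot number is $s$, backward elimination finds at most $s$ facts with the full-context answer. Under monotone sufficiency they form a robust memory. Without it, even a smallest sufficient set can be fragile.

**Example 1 (A cycle of updates).** Three facts supersede one another cyclically. The reader answers "settled" if some retained fact is superseded by no retained fact. The full and empty contexts are both unsettled, so the empty memory is sufficient. Any one distractor breaks it.

**Theorem 1 (Bounded random memory).** *There are constants $K_s=(2s)^{O(s)}$ with the following property. For every reader of pivot number at most $s$ and every context $S$, there is a distribution $\mu$ on subsets of $S$ of size at most $s$ such that*
$$\Pr[f(M_k\cup T)\ne f(S)]\le 2^{\,1-k/K_s}\qquad\text{for all }k\ge1\text{ and all }T\subseteq S.$$

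*Proof sketch.* Consider a game in which each unit tries to change the answer given by the other units. Few units can succeed at once, so at an equilibrium every small set rarely changes the answer. An isoperimetric inequality turns this weak bound into a superpolynomially small one, and a doubling argument makes it exponentially small. This handles small distractor sets. A large set $T$ is then replaced by a small random set that imitates it, and one part of the memory is shown to be irrelevant to the imitation. Appendices A–D give the full proof. □

**Proposition 1 (Converse).** *Suppose $S$ has a random memory of expected size $r$ and failure probability at most $1/2$. Then any family of pairwise disjoint sets $B\subseteq S$ with $f(S\setminus B)\ne f(S)$ has at most $2r$ members. In particular, $S$ has at most $2r$ pivotal facts.*

*Proof.* Taking $T=S\setminus B$ shows that the memory meets each such $B$ with probability at least $1/2$. □

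The two results also give a statement with no randomness in it. If at most $s$ single deletions change the answer in every context, then at most $(2s)^{O(s)}$ disjoint group deletions do, however large the groups are.

**Corollary 1 (Deterministic memory).** *Let $f$ have pivot number at most $s$. Let $d$ be the VC dimension of the class of functions $Z\mapsto\mathbf 1[f(Z\cup Q)\ne f(S)]$ on subsets of $S$, indexed by $Q\subseteq S$ with $|Q|\le s$. Then $S$ has a robust memory of size $(2s)^{O(s^2)}(d+1)$.*

The proof is in Appendix E. A robust memory also survives distractors chosen by someone who has seen it.

**Interpretation.** Delete-one effects at one context do not locate a good memory. Their sparsity across all contexts decides whether bounded random memories exist.

## 4 THE SAMPLING UNIT MUST BE A SET

One family of readers shows that Theorem 1 needs its randomness, its logarithmic dependence on the failure probability, and nearly all of its unit size.

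**Theorem 2 (Lower bounds).** *Let $s\ge3$, let $h=\lfloor n/s\rfloor$ exceed an absolute constant, and put $r=\lfloor\frac12\log_2h\rfloor$. There is a Boolean reader on $n$ facts, of pivot number at most $s$, for which the following hold at the context $F$.*

1. *Every random memory with at most $m\le r$ facts fails on some $T$ with probability at least $2^{-m-1}$. In particular, a robust memory has more than $r$ facts.*
2. *Suppose a memory is a union of independent random sets, each of size at most $s-2$, whose expected sizes sum to at most $\sqrt r$. Then it fails on some $T$ with probability at least $1/2$.*

*Proof.* Form $h$ disjoint groups of $s$ facts, ignoring any remainder. Choose a tournament on the groups in which, for every set of $m\le r$ groups, at least $2^{-m-1}h$ groups beat all its members. A random tournament has this property, as in Erdős (1963): each of the at most $(h+1)^r$ sets fails with probability $e^{-\Omega(\sqrt h)}$.

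In a context, call a group *complete* if all its facts are present and *active* if at least $s-1$ are. A group *wins* if it is complete and no active group beats it. Let $f(Z)=1$ exactly when some group wins. Then $f(F)=0$.

If $f(Z)=1$, only the winner's facts can be pivotal. Suppose $f(Z)=0$ and $v$ wins after one deletion. Every complete group stays active after a deletion, so $v$ beats all other complete groups of $Z$. This determines $v$. Some active group $u$ beats $v$ in $Z$, and every pivotal fact must lie in $u$. So the pivot number is at most $s$.

For part 1, let $T$ be a uniformly random group. With probability at least $2^{-m-1}$ it beats every group that the memory meets, and then it wins. Some fixed group does at least as well.

For part 2, let $x_u$ be the expected number of the independent sets that meet group $u$, so $\sum_ux_u\le\sqrt r$. At most $r$ groups have $x_u>1/\sqrt r$. Let $T$ be a group that beats all of these. Any other group becomes active only if two of the independent sets meet it, which has probability at most $x_u^2/2$. Over the groups with $x_u\le1/\sqrt r$, these probabilities sum to at most $1/2$. Hence $T$ wins with probability at least $1/2$. □

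## 5 TWO NEARBY HYPOTHESES ARE NOT ENOUGH

**Contexts with wrong answers must be included.** Pair up the facts, and let the reader be wrong exactly on the unions of pairs other than $F$. Every context with the right answer has at most one pivotal fact. Yet deleting any pair from $F$ changes the answer. By Proposition 1, failure probability $1/2$ requires $n/4$ facts in expectation.

**The deletions must remove whole facts.** Suppose facts are instead shortened one step at a time. A state is $y\in\{0,\dots,L\}^n$, where $y_i$ is the amount removed from fact $i$. Sparsity of one-step effects then says nothing about which facts to keep.

**Proposition 2 (Gradual forgetting).** *Let $L=3^n$. Every function on $\{0,L\}^n$ extends to $\{0,\dots,L\}^n$ so that, at every state, incrementing $y_i$ changes the answer for at most one $i$.*

*Proof.* Put $D_i=3^{n-i}$. Tree $i$ has a center and one path of length $D_i$ for each $\sigma\in\{0,1\}^i$. Write $(\sigma,t)$ for the vertex at distance $t$ on path $\sigma$. Start a token at the leaf of tree $0$. At stage $i$, replace $t$ by $\min(t,D_i+y_i)$, and then move the token to tree $i$ by
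$$(\sigma,t)\mapsto\begin{cases}(\sigma0,\;D_i-|t-D_i|)&t\le2D_i,\\(\sigma1,\;t-2D_i)&t\ge2D_i.\end{cases}$$
Both operations are 1-Lipschitz in the token.

We claim that after each stage at most one increment moves the token, and by only one edge. If $t>D_i+y_i$, the minimum erases any one-edge movement from earlier stages, so only $y_i$ matters. Otherwise, incrementing $y_i$ has no effect. The claim follows by induction.

For $y\in\{0,L\}^n$, the final token is the leaf of path $y/L$. Label these leaves with the prescribed answers and the center arbitrarily. □

## 6 RELATED WORK

When both additions and deletions have bounded sensitivity, small deterministic certificates follow from Nisan (1991) and Huang (2019). Those results do not apply here: OR has pivot number one and sensitivity $n$, and Theorem 2 shows that their conclusion fails under our hypothesis.

After complementing inputs, the pivot number is *monotone sensitivity*, and the size of a smallest robust memory is *hitting set complexity*. Byramji et al. (2024) show that the worst-case values of the two agree for monotone and for symmetric functions. Knop et al. (2021) bound hitting set complexity by $O(b^2\log r)$, where $b$ counts disjoint sensitive groups and $r$ counts monomials. There $\log r$ can be linear in $n$ even when $b=2$. Theorem 1 assumes only a bound on single deletions and has no dependence on $n$ or $r$.

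Low-influence functions can be approximated by narrow decision lists under a fixed biased measure (see Filmus & Minzer, 2026). Our guarantee concerns a prescribed context and arbitrary distractors, which may be atypical for any such measure. Corollary 1 is modeled on the bound of Alon et al. (2006) for dominating sets in tournaments of bounded VC dimension.

Three ingredients of the proof are borrowed. Lemma 2 is the interpolation argument of Gopalan et al. (2016), which uses only deletions. Lemma 4 is a form of the global hypercontractivity of Keevash et al. (2024), reproved to fix constants. The use of a symmetric equilibrium follows the idea behind maximal lotteries (Fishburn, 1984).

## 7 CONCLUSION

Readers have bounded random memories that survive fixed distractors in every context exactly when their pivot number is bounded. In general these memories must be sampled in sets. Two questions remain. Our bound on $K_s$ is $(2s)^{O(s)}$, and we do not know whether a polynomial bound holds. Our proof also uses a fixed point and does not show how to find $\mu$ with few reader calls.

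## A PRUNING AND DOUBLING

In the appendices, $g$ is a Boolean reader of pivot number at most $s$ on the subsets of a nonempty set $S$. This case suffices, because every fact pivotal for $\mathbf 1[f(\cdot)\ne f(S)]$ is pivotal for $f$. For fixed $W$, the reader $Z\mapsto g(Z\cup W)$ also has pivot number at most $s$. A set of size $w$ has at most $(w+1)^s$ subsets of size at most $s$.

**Lemma 1 (Pruning).** *For all $W,T$ there is $Q\subseteq T$ with $|Q|\le s$ and $g(W\cup Q)=g(W\cup T)$.*

*Proof.* Take a minimal $Q\subseteq T$ satisfying the equality. Each of its facts is pivotal in $W\cup Q$. □

**Lemma 2 (Agreement).** *Two readers of pivot number at most $s$ that agree on all sets of size at most $2s$ agree everywhere.*

*Proof.* In a minimal set on which they disagree, every fact is pivotal for one of them. □

For a distribution $\mu$ on sets of size at most $s$ and an answer $c\in\{0,1\}$, define
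$$\varepsilon_k^c(w)=\max_{|T|\le w}\Pr[g(M_k\cup T)=c],\qquad\theta_k=\tfrac12\big(8s^2(k+2s)\big)^{-2s}.$$

**Lemma 3 (Doubling).** *Let $w\in\{s,\infty\}$, and suppose $\varepsilon^c_k(w)\le\theta_k$. Put $k_i=2^i(k+2s)-2s$. Then $\varepsilon^c_{k_i}(w)\le2^{-2^i}$ for all $i\ge0$.*

*Proof.* Write $\varepsilon_m=\varepsilon_m^c(w)$ and fix $T$ with $|T|\le w$. Split $2m+2s$ draws into two equal halves with unions $M$ and $M'$. Suppose $g(T\cup M\cup M')=c$. Lemma 1 gives $Q\subseteq M$ and $Q'\subseteq M'$, each of size at most $s$, with
$$g(T\cup M\cup Q')=g(T\cup Q\cup M')=c.$$
Choose $s$ draws in each half that cover $Q$ and $Q'$ respectively. Let $W$ be the union of the chosen draws, so $|W|\le2s^2$. Let $N,N'$ be the unions of the remaining $m$ draws in each half. Each of $N,N'$ gives answer $c$ when joined with $T$ and some subset of $W$.

Now fix the indices of the chosen draws, in at most $(m+s)^{2s}$ ways, and condition on those draws. The two events just described are independent. Each has probability at most $(4s^2)^s\varepsilon_m$ by Lemma 1: prune inside $T\cup W$ if $w=s$, and inside $W$ if $w=\infty$. Therefore
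$$\varepsilon_{2m+2s}\le\big(4s^2(m+s)\big)^{2s}\varepsilon_m^2.$$
It follows that $\delta_i=\big(8s^2(k_i+2s)\big)^{2s}\varepsilon_{k_i}$ satisfies $\delta_{i+1}\le\delta_i^2$. Since $\delta_0\le1/2$, the lemma follows. □

## B AN ISOPERIMETRIC INEQUALITY

**Lemma 4.** *Let $x_1,\dots,x_K$ be independent and finitely valued, and let $h(x)\in\{0,1\}$ have mean $\alpha>0$. Suppose $\mathbb E[h\mid x_J]\le\gamma\,6^{|J|}$ for every index set $J$ and every value of $x_J$. Then*
$$I(h):=\sum_j\mathbb E\,\mathrm{Var}_{x_j}(h)\ge\frac\alpha6\ln\frac1\gamma.$$

*Proof.* Assume $\gamma<1$, as otherwise the claim is trivial. Let $E_j$ average over $x_j$, and put $L_j=\mathrm{Id}-E_j$ and $T^j_\rho=E_j+\rho L_j$. An index set in place of $j$ denotes a product of these operators, and $T_\rho$ acts on all coordinates. Write $h=\sum_Hh_H$ for the orthogonal decomposition with $h_H=L_HE_{H^c}h$. Then $\sum_H\|h_H\|_2^2=\alpha$ and $I(h)=\sum_H|H|\,\|h_H\|_2^2$. Set $\rho=1/4$.

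For a fixed vector $m$ and a mean-zero random vector $Y$ in a Euclidean space, expansion gives
$$\begin{aligned}\mathbb E|m+\rho Y|^4&\le|m|^4+6\rho^2|m|^2\mathbb E|Y|^2+4\rho^3|m|\,\mathbb E|Y|^3+\rho^4\mathbb E|Y|^4\\&\le\big(\mathbb E|m+2\rho Y|^2\big)^2+3\rho^4\mathbb E|Y|^4.\end{aligned}$$
The second line uses $4\rho^3|m||Y|^3\le2\rho^2|m|^2|Y|^2+2\rho^4|Y|^4$.

By induction on $K$, every Euclidean-valued function $\varphi$ then satisfies
$$\mathbb E|T_\rho\varphi|^4\le\sum_J(3\rho^4)^{|J|}\,\mathbb E\,\Phi_J^2,\qquad\Phi_J=\mathbb E\big[|L_JT_{2\rho}^{J^c}\varphi|^2\,\big|\,x_J\big].$$
For the inductive step, apply the vector inequality to $x_K$. In its first term, use the inductive hypothesis with values in the $L^2$ space of $x_K$. In its second term, use the hypothesis for each fixed $x_K$.

Take $\varphi=h$. Expand $L_J$ into $2^{|J|}$ signed averages $E_{J'}$. Each satisfies
$$\mathbb E[(E_{J'}h)^2\mid x_J]\le\mathbb E[h\mid x_{J\setminus J'}]\le\gamma6^{|J|}.$$
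Since $T_{2\rho}^{J^c}$ is a contraction, $\Phi_J\le\gamma\,24^{|J|}$. Also $\mathbb E\Phi_J=\sum_{H\supseteq J}(4\rho^2)^{|H\setminus J|}\|h_H\|_2^2$. Hence
$$\|T_\rho h\|_4^4\le\gamma\sum_H(72\rho^4+4\rho^2)^{|H|}\|h_H\|_2^2\le\gamma\alpha.$$
The inequalities of Jensen and Hölder now give
$$\alpha\,4^{-I(h)/\alpha}\le\langle h,T_\rho h\rangle\le\alpha^{3/4}(\gamma\alpha)^{1/4}.$$
Take logarithms and use $4\ln4<6$. □

## C SMALL DISTRACTOR SETS

**Lemma 5 (A memory that small sets rarely change).** *There is an integer $K$, depending only on $s$, with $e^{96s}\le K\le(2s)^{O(s)}$, and there is a distribution $\mu$ on sets of size at most $s$, such that*
$$\max_{|Q|\le s}\Pr[g(M_K\cup Q)\ne g(M_K)]\le K^{-7s}.$$

*Proof.* For a large absolute constant $C$, put
$$a=Cs^2,\qquad p_1=\frac1{2s},\qquad p_0=p_1a^{-24},\qquad K=\lceil e^{96s+1}s^{s+1}p_0^{-s}\rceil.$$
Then $K=(2s)^{O(s)}$, and $96a\ge7\ln K$ when $C$ is large enough.

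A *slot* consists of a tuple $q\in S^s$ drawn from a distribution $\lambda$, together with $s$ independent switches, each on with probability $p$. Its unit is the set of entries that are switched on. Let $M$ be the union of $K$ independent slots, and put
$$v(p)=\max_{|Q|\le s}\Pr[g(M\cup Q)\ne g(M)].$$
We choose $\lambda$ at $p=p_0$ and then raise $p$ to $p_1$.

*Step 1: equilibrium.* At $p=p_0$, give a tuple the payoff $\Pr[g(M\cup Q)\ne g(M)]$, where $Q$ is its set of entries. Payoffs are continuous in $\lambda$. By Kakutani's fixed point theorem, some $\lambda$ is supported on tuples of maximum payoff. Fix this $\lambda$. For an independent $q\sim\lambda$, put
$$b_j=\Pr\big[g(M\cup\{q_1,\dots,q_j\})\ne g(M\cup\{q_1,\dots,q_{j-1}\})\big].$$
The expected payoff of $q$ is $v(p_0)$, so $v(p_0)\le\sum_jb_j$.

Among $K+1$ slots, at most $s$ switches change $g$ when turned off, because they carry distinct pivotal facts. By symmetry, the last slot contains such a switch with probability at most $s/(K+1)$. For each $j$, exactly its first $j$ switches are on with probability at least $p_0^s$, and these events are disjoint. Thus $p_0^s\sum_jb_j\le s/(K+1)$. With $\gamma(p)=e\,s^sv(p)$, this gives
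$$\gamma(p_0)\le e^{-96s}.\tag{1}$$

*Step 2: conditioning on slots gains little.* Fix $p\in[p_0,p_1]$ and $Q$ with $|Q|\le s$. Let $A$ be the event $g(M\cup Q)\ne g(M)$, and let $\alpha(p)$ be its probability. Condition on $j$ slots with union $W$, and let $M'$ be the union of the others.

On $A$, one of $g(M'\cup W)$ and $g(M'\cup W\cup Q)$ differs from $g(M')$. By Lemma 1, some $Q'\subseteq W\cup Q$ with $|Q'|\le s$ changes the answer on $M'$. Since $|W\cup Q|\le(j+1)s$, the number of candidates is at most $(e(j+1))^s\le s^se^{j+1}$. Each changes the answer on $M'$ with probability at most $2^jv(p)$, because $j$ fresh slots are all empty with probability at least $2^{-j}$. So the conditional probability of $A$ is at most $\gamma(p)6^j$.

*Step 3: raising $p$.* Call a switch *critical* if it is on and turning it off changes $\mathbf 1_A$. Let $X$ be the number of critical switches, and put $D=\mathbb E[X\mathbf 1_A]$ and $U=\mathbb E[X\mathbf 1_{A^c}]$. Distinct critical switches carry distinct facts, each pivotal in $M$ or in $M\cup Q$. Hence $D\le2s\alpha$. Differentiating the product measure gives $p\alpha'(p)=D-U$.

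The expected variance of $\mathbf 1_A$ in one slot is at most the probability that emptying the slot changes $\mathbf 1_A$. Empty it by turning off switches $s,s-1,\dots,1$ in order. The probability of a change at switch $j$ is the probability that this switch is critical, given that the later switches are off. The conditioning event has probability at least $1/2$. Summing over switches and slots gives $I(\mathbf 1_A)\le2(D+U)$.

Each $\alpha$ is a polynomial in $p$ that is either identically zero or positive on $(0,1)$. If all are zero, we are done. Otherwise put $\ell(p)=\ln(1/\gamma(p))$. For each nonzero $\alpha$, Step 2 and Lemma 4 give
$$p\alpha'=2D-(D+U)\le\alpha\,(4s-\ell/12).$$
Since $v$ is a maximum of finitely many polynomials, $p\ell'\ge\ell/12-4s$ at all but finitely many points. By (1), $\ell(p_0)\ge96s$. So $\ell$ increases, and $p\ell'\ge\ell/24$. Integration gives $\ell(p_1)\ge96sa$, and therefore $v(p_1)\le e^{-96sa}\le K^{-7s}$. Let $\mu$ be the distribution of one slot's unit at $p_1$. □

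Put $\Lambda=4sK$.

**Proposition 3.** *Let $\mu$ be as in Lemma 5. For every real $t\ge1$ there is $k\le\Lambda t/s$, depending only on $s$ and $t$, such that*
$$\Pr[g(M_k\cup T)\ne g(S)]\le(|T|+1)^s2^{-t}\qquad\text{for every }T\subseteq S.\tag{2}$$
*Moreover, $S$ has a robust memory of size at most $\Lambda\big(s\log_2(|S|+1)+1\big)$.*

*Proof.* Let $c$ be a less likely value of $g(M_K)$, and let $\pi\le1/2$ be its probability. Two independent copies $M,M'$ of $M_K$ give different answers with probability $2\pi(1-\pi)\ge\pi$. When they do, $g(M\cup M')$ differs from one of the two answers. Lemmas 1 and 5 therefore give $\pi\le2(sK+1)^sK^{-7s}$. Since $K\ge16s^2$,
$$\varepsilon^c_K(s)\le3(sK+1)^sK^{-7s}\le\theta_K.$$
Lemmas 3 and 1 now give $\Pr[g(M_{k_i}\cup T)=c]\le(|T|+1)^s2^{-2^i}$, where $k_i\le2^{i+1}K$. Taking $T=S$ and $i\to\infty$ shows that $c\ne g(S)$. Taking $t\le2^i<2t$ gives (2), together with $\varepsilon_k^c(s)\le2^{-t}$.

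For the last claim, take $t=s\log_2(|S|+1)+1$. By a union bound, some outcome of $M_k$ keeps the answer $g(S)$ under every addition of at most $s$ facts. By Lemma 1 it is a robust memory. □

## D ARBITRARY DISTRACTOR SETS: PROOF OF THEOREM 1

It remains to remove the factor $(|T|+1)^s$ from (2). Put
$$m=t=\Lambda^2,\qquad R=m\Lambda t=\Lambda^5,\qquad N=(R+1)^{2s+1}.$$
Let $k$ be given by Proposition 3 for this $t$. Let $M^1,\dots,M^m$ be independent copies of $M_k$, and let $M$ be their union. Then $M$ is distributed as $M_{mk}$ and $|M|\le R$. Fix any $T\subseteq S$.

For each $Q\subseteq S$ with $|Q|\le2s$, apply Proposition 3 to the reader $Y\mapsto g(Y\cup Q)$ on subsets of $T$. This gives a random set $C_Q\subseteq T$ of size at most $\Lambda t$ such that
$$\Pr[g(C_Q\cup Y\cup Q)\ne g(T\cup Q)]\le(|Y|+1)^s2^{-t}\qquad\text{for every fixed }Y\subseteq T.\tag{3}$$
(If $T$ is empty, take $C_Q$ empty.) Draw all these sets independently of one another and of $M^1,\dots,M^m$. They are used only in the analysis. Define
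$$U(Z)=\bigcup_{Q\subseteq Z,\ |Q|\le2s}C_Q,\qquad G=M\cup U(M).$$
Then $|G|+1\le R+R(R+1)^{2s}+1\le N$.

*The small set imitates $T$.* Condition on $M$, and consider $Q\subseteq M$ with $|Q|\le2s$. Apply (3) with $Y$ equal to the union of the other sets $C_{Q'}$ that form $U(M)$. A union bound over $Q$ shows that, except with probability $N^{s+1}2^{-t}$,
$$g(U(M)\cup Q)=g(T\cup Q)\qquad\text{for all such }Q.$$
On this event, apply Lemma 2 to the readers $Z\mapsto g(U(M)\cup Z)$ and $Z\mapsto g(T\cup Z)$ on subsets of $M$. It gives
$$g(G)=g(T\cup M).\tag{4}$$

*An imitation built without one copy is harmless.* Put $M^{-j}=\bigcup_{i\ne j}M^i$ and $G_j=M\cup U(M^{-j})$. The set $M^{-j}\cup U(M^{-j})$ is independent of $M^j$ and has fewer than $N$ facts. By (2) and a union bound over $j$, except with probability $N^{s+1}2^{-t}$,
$$g(G_j)=g(S)\qquad\text{for all }j.\tag{5}$$

*Some copy is not needed for the imitation.* This step holds for every outcome. By the last part of Proposition 3, the context $G$ has a robust memory $H$ with $|H|\le\Lambda(s\log_2N+1)$. Each fact of $H\setminus M$ lies in some $C_Q$ with $Q\subseteq M$ and $|Q|\le2s$. For each such fact, mark at most $2s$ indices $i$ whose sets $M^i$ cover that $Q$.

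Since $\log_2N\le18s\log_2\Lambda$ and $\Lambda\ge e^{96s}$, we have $2s|H|<m$. So some index $j$ is unmarked. For this index $H\subseteq G_j\subseteq G$, and hence
$$g(G_j)=g(G).\tag{6}$$

Together, (4)–(6) give $g(T\cup M)=g(S)$. As $T$ was arbitrary, for $c=1-g(S)$ we obtain
$$\varepsilon^c_{mk}(\infty)\le2N^{s+1}2^{-\Lambda^2}\le\theta_{mk}.$$
The last inequality holds because $N^{s+1}\le\Lambda^{36s^2}$, $\theta_{mk}\ge\frac12\Lambda^{-12s}$ and $\Lambda\ge e^{96s}$.

Apply Lemma 3 with $w=\infty$. For each $i\ge0$, some number of draws not exceeding $2^{i+1}\Lambda^5$ has failure probability at most $2^{-2^i}$. The quantity $\varepsilon^c_j(\infty)$ is nonincreasing in $j$, because additional draws can be conditioned on and absorbed into $T$. Theorem 1 follows with $K_s=4\Lambda^5=(2s)^{O(s)}$. □

## E PROOF OF COROLLARY 1

Let $g=\mathbf 1[f(\cdot)\ne f(S)]$, take $\mu$ from Theorem 1, and put $k=K_s^2$. Then $\varepsilon^1_k(s)\le2^{1-K_s}\le\theta_k/2$. Draw $mk$ independent units from $\mu$. Let $\widehat\mu$ be their empirical distribution and $H$ their union.

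We use the VC law of large numbers (Vershynin, 2018, Theorem 8.3.23). For a class of indicators of VC dimension $d$ and $m$ independent samples, the expected maximum deviation of empirical means from true means is $O(\sqrt{(d+1)/m})$.

Split the units into $m$ blocks of $k$. The unions of the blocks are independent copies of $M_k$, so the law applies to the functions $Z\mapsto g(Z\cup Q)$ with $|Q|\le s$. Average over all orderings of the units. By convexity, the same bound holds for the mean over all $k$-subsets of the sample. Drawing $k$ indices with replacement changes this mean by at most $k/m$, which bounds the probability of a repeated index.

Hence, for some $m=O(k(d+1)/\theta_k^2)$, there is a sample for which $\widehat\mu$ satisfies $\varepsilon_k^1(s)\le\theta_k$. By Lemma 3, $\varepsilon^1_{k_i}(s)\to0$ under $\widehat\mu$. Under $\widehat\mu$, the set $M_{k_i}$ equals $H$ with probability tending to one. Therefore $g(H\cup Q)=0$ whenever $|Q|\le s$, and Lemma 1 shows that $H$ is a robust memory. Its size is at most $smk=(2s)^{O(s^2)}(d+1)$. □
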